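# Second-order risk of kernel copula estimators under a boundary growth condition

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* bandwidth selection; boundary bias; empirical copula; kernel estimator; unbounded copula density.

*MSC 2020:* Primary 62G05; secondary 62G20, 62H05.

*Abstract:* Chen & Huang (2007) expanded the bias and variance of a local linear estimator for bivariate copulas whose density is smooth on the closed unit square. This excludes the normal, Student, Clayton and Gumbel families. We obtain the expansions in any dimension under a standard growth bound on the second derivatives of the copula. For the rank-based estimator, the error bounds are nonasymptotic and uniform up to the boundary, and they yield an expansion of the mean integrated square error for nonrandom bandwidths. By this criterion, a constant bandwidth of the usual order $n^{-1/3}$ is asymptotically worse than no smoothing for the bivariate normal ($\rho\ne0$), Student ($\nu>2$), Clayton ($\theta>0$) and Gumbel ($\theta>1$) copulas. We find the correct order in each case. Bandwidths that shrink towards the boundary restore a gain of order $n^{-4/3}$. We characterize the optimal shrinking factor when the pure second derivatives have a common strict sign and an integrability condition holds.

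## 1. INTRODUCTION

A scalar coefficient summarizes one feature of the dependence in a random vector, whereas a copula records all of it. If $X=(X_1,\dots,X_d)$ has distribution function $F$ and continuous marginals $F_1,\dots,F_d$, its copula $C$ is the distribution function of $U=(F_1(X_1),\dots,F_d(X_d))$, and $F(x)=C\{F_1(x_1),\dots,F_d(x_d)\}$ (Sklar 1959). The basic nonparametric estimator of $C$ is the empirical copula of Deheuvels (1979). Its smoothed versions typically share its limiting distribution, so any benefit of smoothing must be sought in second-order terms.

Chen & Huang (2007) computed these terms for a bivariate local linear estimator. They found that a bandwidth of order $n^{-1/3}$ lowers the mean integrated square error (MISE) by an amount of order $n^{-4/3}$. Their proof requires the copula density to agree with an infinitely differentiable function on $[0,1]^2$.

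Omelka, Gijbels & Veraverbeke (2009) observed that common families cause a large bias at the corners, and proposed shrinking the bandwidth near the boundary. They proved weak convergence, stated the pointwise analogues of the formulas of Chen & Huang, and left the optimal shrinking factor as an open question. Segers (2012) proved the linear representation of Stute (1984) under a growth condition that allows unbounded densities. Its remainder is of order $n^{-3/4}$, up to logarithms. Even in mean square, such a remainder would by itself fix the variance only to within $n^{-5/4}$, which exceeds the effect of smoothing.

Related smoothers have also been studied. Janssen, Swanepoel & Veraverbeke (2012) give pointwise asymptotic bias and variance expressions for the Bernstein estimator. Segers, Sibuya & Tsukahara (2017), Kojadinovic & Yi (2024) and Kojadinovic & Martini (2026) establish first-order asymptotics for the empirical beta copula and its extensions, and compare integrated errors by simulation. We know of no second-order MISE expansion for the local linear estimator that covers the standard families with unbounded densities.

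This paper supplies one under the growth condition of Segers, for nonrandom bandwidths. There are three contributions.

First, we extend the bias and variance formulas to this class of copulas in every dimension. With ranks as pseudo-observations, the error bounds are uniform over the cube. With kernel-smoothed marginals, we treat interior points at which the marginal densities are smooth and positive.

Second, we show that the MISE need not be the integral of the pointwise formulas. For the bivariate normal copula with $0<|\rho|<1$, for example, the best constant bandwidth has order $n^{-1/2+\rho^2/6}(\log n)^{1/2-\rho^2/3}$, and a bandwidth of order $n^{-1/3}$ eventually loses to the empirical copula.

Third, we reduce the question of Omelka, Gijbels & Veraverbeke, for the MISE and at the scale $n^{-1/3}$, to a variational problem. We solve it under sign and integrability conditions met by the bivariate normal, Clayton and Gumbel copulas of Section 5.

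Section 2 defines the estimator and Section 3 gives its bias and variance. Bandwidths are studied in Section 4 and the four families in Section 5. The proofs are in the appendix.

## 2. THE KERNEL ESTIMATOR

Let $X_i=(X_{i1},\dots,X_{id})$, $i=1,\dots,n$, be independent copies of $X$, with $d\ge2$. Let $R_{ij}$ be the rank of $X_{ij}$ in the $j$th marginal sample, and put $\hat U_{ij}=(R_{ij}-1/2)/n$. The empirical copula is
$$\tilde C(s)=n^{-1}\sum_{i=1}^n I(\hat U_i\le s).\tag{1}$$

Let $K$ be a kernel with distribution function $G$. For $0<t<1$ and $0<h\le1/2$, put $a_l=\int_{(t-1)/h}^{t/h}x^lK(x)dx$. The local linear kernel (Lejeune & Sarda 1992; Jones 1993) is
$$K_{t,h}(x)=\frac{K(x)(a_2-a_1x)}{a_0a_2-a_1^2}.$$
Let $\mu_{t,h}$ be the signed measure on $(0,1)$ with density $s\mapsto h^{-1}K_{t,h}\{(t-s)/h\}$, and let $\mu_{t,0}$ be the unit mass at $t$.

Under Condition A1 below, $\mu_{t,h}$ has mass one, mean $t$ and support in $[t-h,t+h]$. The range of integration in $a_l$ contains $[0,1]$ or $[-1,0]$, so $a_0a_2-a_1^2$ is bounded away from zero and $K_{t,h}$ is uniformly bounded. For $h\le t\le1-h$ we have $K_{t,h}=K$.

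For a bandwidth vector $h=(h_1,\dots,h_d)$, which may depend on $u$, the estimator is
$$\hat C(u)=\int\tilde C(s)\,\mu(ds),\qquad \mu=\mu_{u_1,h_1}\otimes\dots\otimes\mu_{u_d,h_d}.\tag{2}$$
Writing a smooth estimator as an average of $\tilde C$ follows Segers, Sibuya & Tsukahara (2017).

Chen & Huang use the pseudo-observations $\hat F_j(X_{ij})$, where $\hat F_j(x)=n^{-1}\sum_iG\{(x-X_{ij})/b_j\}$. They recommend a small $b_j$, and $\hat U_{ij}$ is the limit as $b_j\to0$. In this limit their estimator differs from (2) by a nonrandom term that is uniformly $O(n^{-1})$. Indeed, each of their kernel factors is $\mu_{u_j,h}([\hat U_{ij},1))$ plus a bounded constant. The marginals of $\tilde C$ are nonrandom and within $1/(2n)$ of uniform, so their additive correction cancels the resulting extra terms up to $O(n^{-1})$. Our results therefore apply to their estimator.

Taking $h_j$ proportional to $\min(u_j,1-u_j)^{1/2}$ gives the estimator of Omelka, Gijbels & Veraverbeke, apart from a detail of the boundary kernel.

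## 3. MAIN RESULTS

Write $q(t)=t(1-t)$ and $|h|=\sum_j|h_j|$, and denote the partial derivatives of $C$ by $C_j$ and $C_{jk}$. We work under two conditions.

A1: $K$ is a bounded symmetric probability density that vanishes outside $[-1,1]$.

A2: $C$ is twice continuously differentiable on $(0,1)^d$, and $|C_{jk}(u)|\le L/q(u_j)$ there for all $j,k$ and some constant $L$.

Condition A2 is the restriction of Condition 4.1 of Segers (2012) to the open cube. It holds whenever the second derivatives are continuous and bounded, and hence under the assumption of Chen & Huang.

Let $Z,Z'$ be independent with density $K$, and put $\sigma_K^2=EZ^2$ and $\kappa=E|Z-Z'|/2$. Define $g_j=C_j(1-C_j)$ and
$$\ell_s(x)=I(x\le s)-C(s)-\sum_jC_j(s)\{I(x_j\le s_j)-s_j\},$$
$$B_h(u)=\int C\,d\mu-C(u),\qquad V_h(u)=\mathrm{Var}\Big\{\int\ell_s(U)\,\mu(ds)\Big\}.$$
Thus $V_0(u)$ is the asymptotic variance of the empirical copula.

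PROPOSITION 1. *Under A1 and A2, there is a constant $A$, depending only on $d$, $K$ and $L$, such that for all $n\ge2$, $u\in(0,1)^d$ and $h\in[0,1/2]^d$,*
$$|E\hat C(u)-C(u)-B_h(u)|\le An^{-1},\qquad |\mathrm{Var}\,\hat C(u)-n^{-1}V_h(u)|\le An^{-3/2},\tag{3}$$
$$|B_h(u)|\le A\sum_j\frac{h_j^2}{q(u_j)+h_j},\qquad |V_h(u)-V_0(u)|\le A|h|.\tag{4}$$
*Moreover, as $h\to0$, uniformly on compact subsets of $(0,1)^d$,*
$$B_h=\tfrac12\sigma_K^2\sum_jh_j^2C_{jj}+o(|h|^2),\qquad V_h=V_0-\kappa\sum_jh_jg_j+o(|h|).\tag{5}$$

The marginals need only be continuous. When all $h_j>0$, (3) extends to the closed cube by continuity. The errors in (3) are $o(|h|^2)$ and $o(|h|/n)$ as soon as $n^{1/2}|h|\to\infty$.

The next result restores the first-stage smoothing. Let $G_\lambda$ be the distribution function of $Z+\lambda Z'$, and put $\rho^*(\lambda)=\int\{G_\lambda(z)-G(z)\}^2dz$.

PROPOSITION 2. *Assume A1 and A2, and fix $u\in(0,1)^d$. Suppose that each $F_j$ has a positive, twice continuously differentiable density $f_j$ near $x_j=F_j^{-1}(u_j)$. Use $\hat F_j(X_{ij})$ in (1) and a common bandwidth $h$ in (2). If $h\to0$, $n^{1/2}h/\log n\to\infty$ and $0<b_j=O\{\min(h,n^{-1/3})\}$, then*
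$$E\hat C(u)=C(u)+\tfrac12\sigma_K^2\sum_j\{h^2C_{jj}(u)-b_j^2C_j(u)f_j'(x_j)\}+o(h^2),$$
$$\mathrm{Var}\,\hat C(u)=\frac{V_0(u)}n-\frac hn\sum_j\big[\kappa g_j(u)-C_j^2(u)\rho^*\{f_j(x_j)b_j/h\}\big]+o(h/n).$$

For $d=2$ these are the interior formulas of Chen & Huang. From now on we use ranks.

The uniformity in Proposition 1 allows integration over the whole cube. Define the gain from smoothing as $\mathcal G_n=\mathrm{MISE}(\tilde C)-\mathrm{MISE}(\hat C)$. By (3), the mean square error at $u$ is $V_h/n+B_h^2+O(|B_h|/n+n^{-3/2})$, and $h=0$ gives that of $\tilde C$. Take any sequence of nonrandom measurable bandwidth functions with $\bar h=\sup_u|h(u)|\to0$. Then (4), (5) and dominated convergence give
$$\mathcal G_n=\frac\kappa n\int\sum_jh_jg_j\,du-\int B_h^2\,du+o(\bar h/n)+O(n^{-3/2}).\tag{6}$$
The variance expansion can thus always be integrated. The next section shows that the bias expansion cannot.

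## 4. BANDWIDTH SELECTION

Consider first a constant bandwidth, $h_1=\dots=h_d=h\to0$. Put
$$\alpha=\kappa\int\sum_jg_j\,du,\qquad\beta=\int\Big(\sum_jC_{jj}\Big)^2du,\qquad S(h)=\int B_h^2\,du.$$
We have $\alpha>0$, because $C_j$ is continuous and is neither identically 0 nor identically 1. Equation (6) becomes
$$\mathcal G_n=\alpha h/n-S(h)+o(h/n)+O(n^{-3/2}).\tag{7}$$

The size of $S(h)$ can be decided by the faces of the cube. For the face $u_j=0$, let $\Psi(t)$ be the restriction of $C_{jj}$ to $u_j=t$, regarded as an element of $L^2\{(0,1)^{d-1}\}$. For the face $u_j=1$, restrict to $u_j=1-t$ instead.

A3: There are $\gamma\in[0,1/2)$, an integer $m\ge1$ and a positive function $N$ such that the following hold as $t\to0$. First, $tN(t)\to0$. On $m$ of the $2d$ faces, $\|\Psi(t)\|\sim N(t)$ and $\|\Psi(yt)-y^{\gamma-1}\Psi(t)\|=o\{N(t)\}$ for every $y>0$. On the other faces, $\|\Psi(t)\|=o\{N(t)\}$.

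Let $P$ be the local linear smoother on $(0,\infty)$ with bandwidth one, defined as in Section 2 with $a_l=\int_{-\infty}^tx^lK(x)dx$. Put $D(\gamma)=\int_0^\infty(P\psi-\psi)^2dx$, where $\psi''(x)=x^{\gamma-1}$.

PROPOSITION 3. *Assume A1 and A2, and let $h=h_n\to0$ be a constant bandwidth.*

(i) *If every $C_{jj}$ is square integrable, then $S(h)=\sigma_K^4\beta h^4/4+o(h^4)$. For $d=2$, this hypothesis is equivalent to $\beta<\infty$.*

(ii) *If $\beta=\infty$, then $\limsup n^{4/3}\mathcal G_n\le0$. If also $\liminf n^{1/3}h>0$, then $n^{4/3}\mathcal G_n\to-\infty$.*

(iii) *Under A3, $0<D(\gamma)<\infty$ and $S(h)\sim mD(\gamma)h^5N^2(h)$. There is a sequence $h^*\to0$ with $(3+2\gamma)S(h^*)\sim\alpha h^*/n$, and*
$$\limsup\frac{n\mathcal G_n}{\alpha h^*}\le\frac{2+2\gamma}{3+2\gamma}.$$
*The ratio converges to this bound if and only if $h\sim h^*$.*

Thus, for bivariate copulas satisfying A2, the MISE formula of Chen & Huang at the scale $n^{-1/3}$ is valid exactly when $\beta<\infty$.

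Now let the bandwidth vary as $h_j=n^{-1/3}w_j(u_j)$, with a measurable shrinking factor $w=(w_1,\dots,w_d)\ge0$. Call $w$ *admissible* if every $w_j^2/q$ is bounded. Define
$$J(w)=\kappa\int\sum_jw_j(u_j)g_j(u)\,du-\frac{\sigma_K^4}4\int\Big\{\sum_jw_j^2(u_j)C_{jj}(u)\Big\}^2du,$$
and let $J^*$ be the supremum of $J$ over admissible factors. With $du_{-j}$ denoting integration over the other coordinates at $u_j=t$, put
$$\bar g_j(t)=\int g_j\,du_{-j},\qquad N_j^2(t)=\int C_{jj}^2\,du_{-j},\qquad\Lambda=\frac34\Big(\frac\kappa{\sigma_K}\Big)^{4/3}\sum_j\int_0^1\bar g_j^{4/3}N_j^{-2/3}dt.$$
Let $\mathcal W$ be the set of $w\ge0$ with $\int w_j^4N_j^2\,dt<\infty$ for all $j$. By A2, it contains the admissible factors.

PROPOSITION 4. *Assume A1 and A2.*

(i) *For every admissible $w$, $n^{4/3}\mathcal G_n\to J(w)$. Moreover $J^*>0$.*

(ii) *For any nonrandom bandwidths of the form $h_j=h_{nj}(u_j)$ with $\bar h=O(n^{-1/3})$, we have $\limsup n^{4/3}\mathcal G_n\le J^*$.*

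(iii) *Suppose that $C_{11},\dots,C_{dd}$ are all negative on $(0,1)^d$ or all positive there, and that $\Lambda<\infty$. Then $J$ has a maximizer $w^*$ in $\mathcal W$, unique up to null sets, and $J(w^*)=J^*$. It is the only solution in $\mathcal W$ of*
$$\sigma_K^4\Big\{w_j^3(t)N_j^2(t)+w_j(t)\sum_{k\ne j}\int w_k^2(u_k)C_{kk}C_{jj}\,du_{-j}\Big\}=\kappa\bar g_j(t),\qquad j=1,\dots,d.\tag{8}$$
*The explicit factor $w_j^\circ=\{\kappa\bar g_j/(d\sigma_K^4N_j^2)\}^{1/3}$ satisfies $d^{-1/3}\Lambda\le J(w^\circ)\le J^*\le\Lambda$. For each $w\in\mathcal W$, the value $J(w)$ is the limit of $J$ along the admissible truncations $\min(w_j,rq^{1/2})$ as $r\to\infty$.*

In the setting of (iii) with $d=2$, the explicit factor secures at least 79% of $J^*$. Both $w^*$ and $w^\circ$ depend on $C$, and we do not analyse their estimation.

## 5. FOUR COPULA FAMILIES

We now apply these results to the usual bivariate models.

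PROPOSITION 5. *Assume A1. Each copula in Table 1 satisfies A2 and has $\beta=\infty$, and $S(h)$ has the exact order shown. Among constant bandwidths tending to zero, the largest gain has order $h^\circ/n$, and a gain of this order requires $h\asymp h^\circ$. Condition A3 holds in the first four rows.*

*The normal, Gumbel and Clayton copulas in the table satisfy the hypotheses of Proposition 4(iii). For the Clayton copula with $\theta>1$, $w_j^*(t)\asymp t^{2/3}$ as $t\to0$.*

Table 1: Integrated squared bias and best constant bandwidth.

| Copula | $\gamma$ | Order of $S(h)$ | $h^\circ$ |
|---|---|---|---|
| Normal, $0<\rho^2<1$ | $\rho^2/(3-\rho^2)$ | $h^{3+2\gamma}\{\log(1/h)\}^{\gamma-1}$ | $n^{-1/2+\rho^2/6}(\log n)^{1/2-\rho^2/3}$ |
| Student, $\nu>2$, $\rho^2<1$ | $1/\nu$ | $h^{3+2/\nu}$ | $n^{-\nu/(2\nu+2)}$ |
| Gumbel, $\theta>1$ | $0$ | $h^3\{\log(1/h)\}^{-2\theta}$ | $n^{-1/2}(\log n)^\theta$ |
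| Clayton, $0<\theta<1/2$ | $\theta$ | $h^{3+2\theta}$ | $n^{-1/(2+2\theta)}$ |
| Clayton, $\theta=1/2$ | | $h^4\log^2(1/h)$ | $n^{-1/3}(\log n)^{-2/3}$ |
| Clayton, $\theta>1/2$ | | $h^4\log(1/h)$ | $(n\log n)^{-1/3}$ |

The table covers all three models simulated by Chen & Huang, since their Ali–Mikhail–Haq copula is the Clayton copula with $\theta=1$. Our conclusions are asymptotic and do not conflict with the gains they observed at $n=50$ and $100$.

Their plug-in rule evaluates $\beta$ at a Student copula, where it is infinite for $\nu>2$. This agrees with the numerical instability of that rule reported by Omelka, Gijbels & Veraverbeke. The square-root factor of the latter authors is admissible, so small multiples of it give a gain of order $n^{-4/3}$. The Clayton example shows that it is not optimal in general. For the Student copula $C_{11}$ changes sign, so only parts (i) and (ii) of Proposition 4 apply.

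## APPENDIX

Below, $A$ and $c$ are positive constants that may change from line to line, and $U_{ij}=F_j(X_{ij})$. We often use $0\le C_j\le1$ and $|C(t)-C(s)|\le|t-s|$.

*Proof of Proposition 1.* We first prove two analytic bounds, then estimate the moments of $\tilde C$, and finally average with respect to $\mu$. For $s\in(0,1)^d$ and $t\in[0,1]^d$, let
$$\lambda_s(x,t)=I(x\le t)-C(t)-\sum_jC_j(s)\{I(x_j\le t_j)-t_j\}.$$
This function is bounded, $E\lambda_s(U,t)=0$ and $\lambda_s(x,s)=\ell_s(x)$. If $t_j$ and $t_j'$ lie in a closed interval $H_j$ of length $|H_j|$ for each $j$, then
$$|\lambda_s(x,t)-\lambda_s(x,t')|\le2\sum_j\{I(x_j\in H_j)+|H_j|\}.\tag{9}$$

LEMMA 1. *Under A2, with $\Delta=t-s$,*
$$\Big|C(t)-C(s)-\sum_jC_j(s)\Delta_j\Big|\le A\sum_j\frac{\Delta_j^2}{q(s_j)+|\Delta_j|}.\tag{10}$$
*If $t\in(0,1)^d$, then also $E|\ell_t(U)-\ell_s(U)|\le A|\Delta|$.*

*Proof of Lemma 1.* If $|\Delta_j|>q(s_j)$, replacing $t_j$ by $s_j$ changes the left side of (10) by at most $2|\Delta_j|\le4\Delta_j^2/\{q(s_j)+|\Delta_j|\}$. So we may assume $|\Delta_j|\le q(s_j)$ for all $j$.

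By A2 and symmetry, $|C_{jk}(u)|\le L\{q(u_j)q(u_k)\}^{-1/2}$. By concavity, $q(s_j+r\Delta_j)\ge(1-r)q(s_j)$ for $0\le r\le1$. The Taylor remainder
$$\int_0^1(1-r)\sum_{j,k}C_{jk}(s+r\Delta)\Delta_j\Delta_k\,dr$$
is therefore at most $Ld\sum_j\Delta_j^2/q(s_j)$ in absolute value. This proves (10).

Next,
$$\ell_t(x)-\ell_s(x)=\lambda_t(x,t)-\lambda_t(x,s)-\sum_j\{C_j(t)-C_j(s)\}\{I(x_j\le s_j)-s_j\}.$$
By (9), its mean absolute value is at most $4|\Delta|+2\sum_jq(s_j)|C_j(t)-C_j(s)|$. If $|\Delta_j|\ge q(s_j)/2$, the $j$th summand is at most $2|\Delta_j|$. Otherwise $q\ge q(s_j)/2$ between $s_j$ and $t_j$, and A2 bounds the summand by $2L|\Delta|$. ∎

LEMMA 2. *Under A2, for all $n\ge2$ and $s,t\in(0,1)^d$,*
$$|E\tilde C(s)-C(s)|\le An^{-1},\qquad\big|\mathrm{Cov}\{\tilde C(s),\tilde C(t)\}-n^{-1}E\ell_s(U)\ell_t(U)\big|\le An^{-3/2}.$$

*Proof of Lemma 2.* We delete one or two observations at a time, a device familiar from the analysis of leave-one-out error estimates (Devroye & Wagner 1979). An order statistic is read as 0 if its index is nonpositive, and as 1 if its index exceeds the sample size.

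Let $k_j=\lfloor ns_j+1/2\rfloor$. Let $\xi_j$ be the $k_j$th order statistic of $U_{1j},\dots,U_{nj}$, and let $\xi_j^{(i)}$ be the $k_j$th order statistic after $U_{ij}$ is deleted. Almost surely,
$$\hat U_{ij}\le s_j\iff U_{ij}\le\xi_j\iff U_{ij}\le\xi_j^{(i)}.\tag{11}$$

Let $H_j$ be the closed interval between the order statistics of $U_{3j},\dots,U_{nj}$ with indices $k_j-2$ and $k_j+1$. It contains $\xi_j$ and every $\xi_j^{(i)}$. It consists of at most three uniform spacings, so $E|H_j|^2\le An^{-2}$. The moments of the beta distribution give
$$\|\xi_j-s_j\|_4\le A[\{q(s_j)/n\}^{1/2}+n^{-1}].$$

Put $T=C(\xi)-C(s)-\sum_jC_j(s)(\xi_j-s_j)$. In (10), bound the $j$th term by $\Delta_j^2/q(s_j)$ if $q(s_j)\ge1/n$, and by $|\Delta_j|$ otherwise. This gives $\|T\|_2\le A/n$. Direct substitution shows that
$$\tilde C(s)-C(s)=n^{-1}\sum_i\lambda_s(U_i,\xi)+T+\sum_jC_j(s)(k_j/n-s_j).$$
Replace $\xi$ by $\xi^{(i)}$ in the $i$th summand. By (11) no indicator changes, so the summand changes by at most $2\sum_j|H_j|$. Hence
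$$\tilde C(s)-C(s)=L_n(s)+W_n(s)+e_n(s),\qquad\|e_n(s)\|_2\le A/n,\tag{12}$$
where
$$L_n(s)=n^{-1}\sum_i\ell_s(U_i),\qquad W_n(s)=n^{-1}\sum_iY_i,\qquad Y_i=\lambda_s(U_i,\xi^{(i)})-\ell_s(U_i).$$

Each $Y_i$ is bounded and has mean zero given the observations other than $U_i$. The first assertion follows. By (9), $E|Y_i|\le4E|\xi^{(i)}-s|\le An^{-1/2}$. Also $EY_i\ell_t(U_{i'})=0$ for $i'\ne i$, so
$$|EW_n(s)L_n(t)|=n^{-1}|EY_1\ell_t(U_1)|\le An^{-3/2}.\tag{13}$$

Let $\zeta$ be the vector of left endpoints of the $H_j$, and put $Y_i'=\lambda_s(U_i,\zeta)-\ell_s(U_i)$ for $i=1,2$. The variable $Y_1'$ does not involve $U_2$, and $Y_2'$ does not involve $U_1$. Conditioning gives $EY_1'Y_2=EY_1Y_2'=EY_1'Y_2'=0$. Applying (9) and conditioning on $U_3,\dots,U_n$, we obtain
$$|EY_1Y_2|=|E(Y_1-Y_1')(Y_2-Y_2')|\le16E\Big(\sum_j|H_j|\Big)^2\le An^{-2}.$$
Therefore $EW_n^2(s)\le n^{-1}EY_1^2+An^{-2}\le An^{-3/2}$.

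Now expand the covariance using (12). The two linear terms contribute $n^{-1}E\ell_s(U)\ell_t(U)$. The products of $W_n$ and $L_n$ are covered by (13). All other terms are $O(n^{-3/2})$ by the Cauchy–Schwarz inequality. ∎

The total variation of $\mu$ is uniformly bounded, so integrating Lemma 2 gives (3). Since $\mu$ has mass one and mean $u$, integrating (10) gives the first bound in (4). Lemma 1 also gives $E|\int\ell_s\,d\mu-\ell_u|\le A|h|$. Both variables are bounded and centred, so the second bound in (4) follows.

For (5), let $u$ range over a compact set and let $h$ be small. Then $\mu$ is the law of $(u_j-h_jZ_j)_{j\le d}$, with independent $Z_j$ of density $K$. Taylor's formula gives the expansion of $B_h$.

The bivariate marginals of $C$ are limits of $C$ as the other coordinates tend to one. By A2 and the Arzelà–Ascoli theorem, they have locally Lipschitz gradients and hence locally bounded densities. It follows that $V_0$ is continuously differentiable, so $\int V_0\,d\mu=V_0(u)+o(|h|)$. Moreover,
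$$V_h(u)=\int V_0\,d\mu-\tfrac12\iint E\{\ell_s(U)-\ell_t(U)\}^2\mu(ds)\mu(dt).\tag{14}$$

For $s,t$ in the support of $\mu$, we have $\ell_s-\ell_t=\phi+O(|h|)$ uniformly, where
$$\phi(x)=I(x\le s)-I(x\le t)-\sum_jC_j(u)\{I(x_j\le s_j)-I(x_j\le t_j)\}.$$
Call the set where $x_j$ lies between $s_j$ and $t_j$ the $j$th slab. The function $\phi$ vanishes outside the slabs, and the intersection of two slabs has probability $O(|h|^2)$. At a point lying in the $j$th slab only,
$$\phi(x)=\pm\{I(x_k\le s_k\text{ for all }k\ne j)-C_j(u)\}.$$
That slab has probability $|s_j-t_j|$, and given the slab the last indicator has mean $C_j(u)+O(|h|)$. Hence
$$E\{\ell_s(U)-\ell_t(U)\}^2=\sum_j|s_j-t_j|\,g_j(u)+O(|h|^2).$$
Substitution in (14) proves (5). ∎

*Proof of Proposition 2.* We adapt Lemma 2 for $s$ in a small fixed neighbourhood of $u$. Put $y_j=F_j^{-1}(s_j)$ and $\delta_j=E\hat F_j-F_j$. Uniformly near $x_j$, we have $\delta_j=\sigma_K^2b_j^2f_j'/2+o(b_j^2)$ and $\delta_j'=O(b_j^2)$. For $z\in\mathbb R^d$, define the bounded centred variable
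$$\tilde\lambda_s(X,z)=I(X\le z)-F(z)-\sum_jC_j(s)\big[G\{(z_j-X_j)/b_j\}-F_j(z_j)-\delta_j(z_j)\big].$$

Write $G_{ij}(z)=G\{(z-X_{ij})/b_j\}$. Let $Q_j$ be the largest solution of $\sum_iG_{ij}(z)=ns_j$, and $Q_j^{(i)}$ the largest solution of $\sum_{i'\ne i}G_{i'j}(z)=ns_j-1/2$. Since $G(0)=1/2$,
$$\hat F_j(X_{ij})\le s_j\iff X_{ij}\le Q_j\iff X_{ij}\le Q_j^{(i)}.$$
With $\xi_j=F_j(Q_j)$ and $T$ as before,
$$\tilde C(s)-C(s)=n^{-1}\sum_i\tilde\lambda_s(X_i,Q)+T-\sum_jC_j(s)\delta_j(Q_j).$$
Since $\delta_j=O(n^{-2/3})$ near $x_j$, Hoeffding's inequality gives $\|\xi_j-s_j\|_4=O(n^{-1/2})$. It also shows that $Q_j$ leaves a fixed small neighbourhood of $x_j$ with exponentially small probability. Thus $T$ and $\delta_j(Q_j)-\delta_j(y_j)$ are $O(n^{-1})$ in $L^2$.

Now take $H_j=\{z:|\sum_{i\ge3}G_{ij}(z)-ns_j|\le3\}$. This interval contains $Q_j$ and all $Q_j^{(i)}$, and $\sum_iG_{ij}$ varies by at most 8 on it. By Hoeffding's inequality it too lies in the neighbourhood, except with exponentially small probability.

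Cut the neighbourhood into cells of length $Mn^{-1}\log n$. The increment of $\sum_{i\ge3}G_{ij}$ over a cell is a sum of independent $[0,1]$-valued variables, with total mean at least $cM\log n$. For large $M$, Chernoff's bound shows that all these increments exceed 6 with probability $1-O(n^{-4})$. In that case $H_j$ contains no whole cell, so $|H_j|\le An^{-1}\log n$.

On this event, which depends only on $X_3,\dots,X_n$, replacing $Q$ by $Q^{(i)}$ changes the average above by $O(n^{-1}\log n)$. For $i=1,2$, the oscillation of $\tilde\lambda_s(X_i,\cdot)$ over $\prod_jH_j$ has conditional mean $O(n^{-1}\log n)$, which takes the place of (9). Put $\tilde\ell_s=\tilde\lambda_s(X,y)$ and $Y_i=\tilde\lambda_s(X_i,Q^{(i)})-\tilde\lambda_s(X_i,y)$. As in Lemma 2, $E|Y_i|=O(n^{-1/2})$ and $EY_1Y_2=O(n^{-2}\log^2n)$. Hence, uniformly for $s,t$ near $u$,
$$E\tilde C(s)=C(s)-\sum_jC_j(s)\delta_j(y_j)+O(n^{-1}\log n),$$
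$$\mathrm{Cov}\{\tilde C(s),\tilde C(t)\}=n^{-1}E\tilde\ell_s\tilde\ell_t+O(n^{-3/2}\log n).$$
The bias formula follows by integration.

For the variance, define
$$D_j(U_j)=\int\big[G\{(y_j-X_j)/b_j\}-I(U_j\le s_j)\big]\mu_{u_j,h}(ds_j).$$
This variable is bounded, vanishes unless $|U_j-u_j|\le Ah$, and has mean $O(h^2)$. Consequently $\int\tilde\ell_s\,d\mu$ differs from $\int\ell_s\,d\mu-\sum_jC_j(u)D_j$ by a bounded variable with $L^1$ norm $O(h^2)$.

Put $\lambda=f_j(x_j)b_j/h$. Linearizing $F_j$ gives $D_j(u_j-hz)=G_\lambda(z)-G(z)+O(h)$, so $ED_j^2=h\rho^*(\lambda)+o(h)$. The bivariate densities are locally bounded, so $ED_jD_k=O(h^2)$ for $j\ne k$. Finally, for $s$ and $t$ within $O(h)$ of $u$ and $u_j$ respectively, $E\{\ell_s(U)\mid U_j=t\}$ equals
$$I(t\le s_j)\{C_j(t,s_{-j})-C_j(s)\}$$
plus a locally Lipschitz function of $(t,s)$. It is therefore constant up to $O(h)$, and $ED_j\ell_s=O(h^2)$. Together with (5), these estimates give the variance formula. ∎

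*Proof of Proposition 3.* Let $P_j$ denote integration against $\mu_{u_j,h}$ in the $j$th variable, so that $B_h=(P_1\cdots P_d-1)C$. By Taylor's formula, $(P_j-1)C$ is obtained by integrating $C_{jj}$ in its $j$th variable against
$$k_h(u,t)=\int(t-s)_+\,\mu_{u,h}(ds)-(t-u)_+=\int(s-t)_+\,\mu_{u,h}(ds)-(u-t)_+.$$
These two expressions show that
$$|k_h(u,t)|\le A\min(h,t,1-t)\,I(|t-u|\le h).\tag{15}$$
For $h\le u\le1-h$, the function $k_h(u,\cdot)$ is nonnegative and has integral $\sigma_K^2h^2/2$.

(i) The kernel of $P_j$ and the kernel $h^{-2}k_h$ are bounded by $Ah^{-1}I(|t-u|\le h)$. The corresponding operators are thus uniformly bounded on $L^2$. On continuous compactly supported functions they converge to the identity and to $\sigma_K^2/2$ times the identity, so they converge strongly on $L^2$. Since $B_h=\sum_jP_1\cdots P_{j-1}(P_j-1)C$, we get $h^{-2}B_h\to\sigma_K^2\sum_jC_{jj}/2$ in $L^2$.

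If $d=2$, then $C-u_1u_2$ is Lipschitz and vanishes on the boundary. If $\beta<\infty$, integration by parts shows that its double sine coefficients satisfy $\sum(k^2+l^2)^2c_{kl}^2<\infty$. Hence $C_{11},C_{22}\in L^2$. The converse is immediate.

(ii) By (5) and Fatou's lemma, $h^{-4}S(h)\to\infty$. For every $M$, (7) then gives $\mathcal G_n\le2\alpha h/n-Mh^4+An^{-3/2}$ for large $n$. Both claims follow.

(iii) Put $\eta(t)=h^2/\{q(t)+h\}$, so that $\int\eta=O\{h^2\log(1/h)\}$. By (4), $|(P_j-1)C|\le A\eta(u_j)$. Expand $B_h$ as the sum of $\prod_{j\in\mathcal I}(P_j-1)C$ over nonempty index sets $\mathcal I$. The $P_j$ act on separate variables and are bounded in supremum norm. A term containing two indices $j\ne k$ is therefore at most $A\{\eta(u_j)\eta(u_k)\}^{1/2}$ in absolute value, and its squared $L^2$ norm is $O\{h^4\log^2(1/h)\}$. The inner product of two distinct single-index terms has the same bound.

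By A3 we may take $N=\|\Psi\|$ on one of the $m$ faces, and $N$ is regularly varying at zero with index $\gamma-1$. Since $3+2\gamma<4$, the preceding bounds are $o\{h^5N^2(h)\}$. It remains to evaluate $\sum_j\|(P_j-1)C\|^2$.

Split each integral at $u_j=1/2$, giving one piece for each face. For $hx\le1/2$ we have $k_h(hx,hy)=hk(x,y)$, where $k$ is the corresponding kernel for $P$. After a reflection if necessary, each piece equals
$$h^5N^2(h)\int_0^{1/(2h)}\Big\|\int k(x,y)\frac{\Psi(hy)}{N(h)}\,dy\Big\|^2dx.\tag{16}$$

Fix $0<\epsilon<1/2-\gamma$. Potter's bounds (Bingham, Goldie & Teugels 1987, Theorem 1.5.6) state that $N(hy)/N(h)\le2y^{\gamma-1}\max(y^\epsilon,y^{-\epsilon})$ when $h$ and $hy$ are small. By A2 and A3, $\|\Psi(hy)\|/N(h)$ obeys the same bound, with a larger constant, for small $h$ and all $hy\le3/4$. By (15), the inner integrand in (16) is then dominated by a function whose integral in $y$ is at most $A(1+x)^{\gamma-1+\epsilon}$. This bound is square integrable in $x$.

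Apply dominated convergence in $y$ and then in $x$. On each of the $m$ faces, the integral in (16) tends to
$$\int_0^\infty\Big\{\int k(x,y)y^{\gamma-1}dy\Big\}^2dx=D(\gamma)<\infty.$$
On the other faces it tends to zero. Also $D(\gamma)>0$, since $k(x,\cdot)$ is nonnegative with positive integral for $x>1$. This proves the formula for $S$.

The function $S(h)/h$ is thus regularly varying with positive index, and $h^*$ exists by asymptotic inversion (Bingham, Goldie & Teugels 1987, Theorem 1.5.12). Since $S(h)=o(h^3)$, we have $n^{1/2}h^*\to\infty$, so the last term of (7) is $o(h^*/n)$. Along a subsequence with $h/h^*\to x\in[0,\infty)$,
$$\frac{n\mathcal G_n}{\alpha h^*}\to x-\frac{x^{3+2\gamma}}{3+2\gamma}.$$
If $h/h^*\to\infty$, Potter's bounds give the limit $-\infty$. The displayed function has its unique maximum at $x=1$. ∎

*Proof of Proposition 4.* (i) For admissible $w$, (4) shows that $n^{2/3}B_h$ is bounded. The limit follows from (5), (6) and dominated convergence. Since $\alpha>0$, the choice $w_j=\epsilon q^{1/2}$ has $J(w)>0$ for small $\epsilon$.

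(ii) We first show that $J(w)\le J^*$ for every bounded $w$. Put $\phi_j=w_j^2C_{jj}$ and $\phi=\sum_j\phi_j$. We may assume $\phi\in L^2$, since otherwise $J(w)=-\infty$. Let $\chi(t)=\min[1,\{2+\epsilon\log q(t)\}_+]$. The factors $\chi^{1/2}w_j$ are admissible.

On the region where $q(u_l)$ is the smallest of the $q(u_j)$,
$$\sum_j\chi(u_j)\phi_j=\chi(u_l)\phi+\sum_{k\ne l}\{\chi(u_k)-\chi(u_l)\}\phi_k.$$
The first term tends to $\phi$ in $L^2$ as $\epsilon\to0$. By A2, the $k$th summand has squared norm at most
$$A\epsilon^2\int_{q(u_k)\ge e^{-2/\epsilon}}\frac1{q^2(u_k)}\int_{q(u_l)\le q(u_k)}\log^2\frac{q(u_k)}{q(u_l)}\,du_l\,du_k\le A\epsilon^2\int_{q(t)\ge e^{-2/\epsilon}}\frac{dt}{q(t)}\le A\epsilon.$$
Hence $J(\chi^{1/2}w)\to J(w)$, and $J(w)\le J^*$.

Now put $w_{nj}=n^{1/3}h_{nj}$. Pass to a subsequence that realizes the upper limit and along which $w_{nj}^2\to p_j$ weak-* in $L^\infty(0,1)$ for every $j$. By (5), $n^{2/3}B_h$ converges weakly to $\sigma_K^2\sum_jp_jC_{jj}/2$ in $L^2$ of every compact subcube. Therefore
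$$\liminf n^{4/3}\int B_h^2\,du\ge\frac{\sigma_K^4}4\int\Big(\sum_jp_jC_{jj}\Big)^2du.$$
Integrate the inequality $w_{nj}\le(w_{nj}^2+p_j+\epsilon)/\{2(p_j+\epsilon)^{1/2}\}$ against $\bar g_j$, let $n\to\infty$, and then let $\epsilon\to0$. This gives $\limsup\int w_{nj}\bar g_j\le\int p_j^{1/2}\bar g_j$. By (6), $\limsup n^{4/3}\mathcal G_n\le J(p^{1/2})\le J^*$.

(iii) Use the variables $p_j=w_j^2$. They range over the nonnegative cone of the Hilbert space with norm $\|p\|^2=\sum_j\int p_j^2N_j^2\,dt$. On this cone, the sign condition gives
$$\|p\|^2\le\int\Big(\sum_jp_jC_{jj}\Big)^2du\le d\|p\|^2,\tag{17}$$
and the upper bound holds on the whole space. Hölder's inequality gives
$$\int|p_j^{1/2}-\tilde p_j^{1/2}|\,\bar g_j\,dt\le\|p-\tilde p\|^{1/2}\Big(\int\bar g_j^{4/3}N_j^{-2/3}dt\Big)^{3/4}.$$
Since $C_j$ is strictly monotone in $u_j$, we have $0<C_j<1$ and $\bar g_j>0$.

Thus $p\mapsto J(p^{1/2})$ is continuous, strictly concave, and tends to $-\infty$ as $\|p\|\to\infty$. It has a unique maximizer on the cone. The truncations $\min(p_j,r^2q)$ converge to $p_j$ in norm. This proves the last assertion of (iii) and shows that the maximum is $J^*$.

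The maximizer is positive almost everywhere, because the square root has infinite slope at zero. Differentiating along $p_j(1+\epsilon\psi)$, for bounded $\psi$, gives (8). Conversely, a solution of (8) in $\mathcal W$ is positive. The tangent inequalities for the square root and for the quadratic term then show that it is a maximizer.

Finally, for $r>0$ the maximum of $\kappa\bar g_jw-r\sigma_K^4N_j^2w^4/4$ over $w\ge0$ is attained at $w^3=\kappa\bar g_j/(r\sigma_K^4N_j^2)$. Summing and integrating these maxima gives $r^{-1/3}\Lambda$. By (17), the choices $r=1$ and $r=d$ give the stated bounds. ∎

*Proof of Proposition 5.* Write $(u,v)$ for the argument. All four families are exchangeable. For A2 it is enough to show that $|C_{11}|\le A/q(u)$ and $C_{12}\le A/q(v)$. For A3 it is enough to examine the faces $u=0$ and $u=1$.

*Normal copula.* Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Put $x=\Phi^{-1}(u)$, $y=\Phi^{-1}(v)$, $\tau=(1-\rho^2)^{1/2}$ and $z=(y-\rho x)/\tau$. Then
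$$C_1=\Phi(z),\qquad C_{11}=-\frac{\rho\varphi(z)}{\tau\varphi(x)},\qquad C_{12}=\frac{\varphi(z)}{\tau\varphi(y)}.$$
Since $\varphi(x)\ge cq(u)$, A2 holds. With $x'=\Phi^{-1}(u')$ and $\gamma=\rho^2/(3-\rho^2)$, a Gaussian integral gives
$$\langle\Psi(u),\Psi(u')\rangle=\frac{\rho^2\exp\{-\gamma(x+x')^2/4-\rho^2(x-x')^2/(4\tau^2)\}}{2\pi\tau(3-\rho^2)^{1/2}\varphi(x)\varphi(x')}.$$
As $u\to0$, $\varphi^2(x)\sim2u^2\log(1/u)$, so
$$N^2(u)\sim\rho^2\tau^{-1}(3-\rho^2)^{-1/2}\{4\pi u^2\log(1/u)\}^{\gamma-1}.$$
If $u'/u$ is fixed, then $x-x'\to0$, and the angle between $\Psi(u)$ and $\Psi(u')$ tends to zero. This proves A3, with $m=4$ by radial symmetry.

*Student copula.* Let $T_\nu$ and $t_\nu$ be the Student distribution function and density. Put $x=T_\nu^{-1}(u)$, $y=T_\nu^{-1}(v)$, $a=\{(\nu+1)/(1-\rho^2)\}^{1/2}$ and $z=a(y-\rho x)(\nu+x^2)^{-1/2}$. Then $C_1=T_{\nu+1}(z)$, and
$$|\partial_xz|\le\frac{A(1+|z|)}{(\nu+x^2)^{1/2}},\qquad|\partial_yz|\le\frac{A(1+|z|)}{(\nu+y^2)^{1/2}}.$$
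Since $(\nu+x^2)^{1/2}t_\nu(x)\asymp q(u)$ and $(1+|z|)t_{\nu+1}(z)$ is bounded, A2 follows. As $u\to0$,
$$x^2t_\nu(x)C_{11}=-a\,t_{\nu+1}(z)\frac{x^2(\rho\nu+xy)}{(\nu+x^2)^{3/2}}\to a\,t_{\nu+1}(a\rho)\,y.$$
The left side is dominated by $A(1+|y|)$, which lies in $L^2(dv)$ for $\nu>2$. As $x^2t_\nu(x)\sim cu^{1-1/\nu}$, A3 holds with $\gamma=1/\nu$, and $m=4$ by radial symmetry.

*Gumbel copula.* Put $x=-\log u$, $y=-\log v$, $r=(x^\theta+y^\theta)^{1/\theta}$ and $p=(x/r)^{\theta-1}$. Then $C=e^{-r}$ and
$$C_{11}=-\frac{e^{x-r}p}u\Big\{1-p+\frac{\theta-1}x\Big(\frac yr\Big)^\theta\Big\},\qquad C_{12}=\frac{e^{x-r}p}v\Big(\frac yr\Big)^{\theta-1}\Big(1+\frac{\theta-1}r\Big).$$
Since $x\ge1-u$ and $r\ge1-v$, we get $|C_{11}|\le\theta p/q(u)$ and $C_{12}\le\theta/q(v)$.

We have $1-p\le(y/r)^\theta\le(y/x)^\theta$. Dominated convergence gives $ux^\theta C_{11}\to-(1-1/\theta)y^\theta$ in $L^2(dv)$ as $u\to0$. At the face $u=1$, the bound $p\le\min\{1,(x/y)^{\theta-1}\}$ gives $\|\Psi(t)\|=O(t^{\epsilon-1})$ for some $\epsilon>0$. Hence A3 holds with $\gamma=0$, $m=2$ and $N(t)\sim ct^{-1}\{\log(1/t)\}^{-\theta}$. For small $x$ we also have $|C_{11}|\ge c/x$ on $x\le y\le2x$, so $N_1(u)\to\infty$ as $u\to1$.

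*Clayton copula.* With $\omega=v^{-\theta}-1$, we have $C=u(1+u^\theta\omega)^{-1/\theta}$ and
$$C_1=(1+u^\theta\omega)^{-1-1/\theta},\qquad C_{11}=-(1+\theta)u^{\theta-1}\omega(1+u^\theta\omega)^{-2-1/\theta}.$$
Thus $|C_{11}|\le(1+\theta)/u$. Also $C_{12}=(1+\theta)(C/u)^{1+\theta}(C/v)^\theta/v\le(1+\theta)/v$, so A2 holds. If $\theta<1/2$, then $\omega\in L^2(dv)$, and $u^{1-\theta}C_{11}\to-(1+\theta)\omega$ in $L^2$ as $u\to0$. Since $N_1$ is bounded near 1, A3 holds with $\gamma=\theta$ and $m=2$.

Suppose $\theta\ge1/2$. We have
$$|C_{11}|\le Au^{\theta-1}v^{-\theta}\min(1,v/u)^{2\theta+1},\tag{18}$$
and $|C_{11}|\ge cu^{\theta-1}v^{-\theta}$ when $u/2\le v\le1/2$. Hence $N_1^2(t)\asymp l(t)/t$, where $l(t)=1$ for $\theta>1/2$ and $l(t)=\log(e/t)$ for $\theta=1/2$. The $L^2$ boundedness of $P_1$, Minkowski's inequality and (15) give
$$S(h)\le A\int_0^1\Big\{\int|k_h(u,t)|N_1(t)\,dt\Big\}^2du\le Ah^4l(h)\log(1/h).$$
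On $2h\le u\le v\le1/2$ the weights are nonnegative. Since $C$ is concave in each variable,
$$-B_h\ge C-P_1C\ge ch^2u^{\theta-1}v^{-\theta}$$
there. Squaring and integrating gives a matching lower bound for $S(h)$.

These calculations and Proposition 3(iii) give the orders of $S(h)$ in Table 1. In every row $h^{-4}S(h)\to\infty$, so $\beta=\infty$ by Proposition 3(i). In every row $S(h^\circ)\asymp h^\circ/n$ and $n^{1/2}h^\circ\to\infty$. By (7) and Potter's bounds, $n\mathcal G_n/h^\circ$ is bounded above, and has a positive lower limit when $h$ is a small multiple of $h^\circ$. It tends to 0 if $h/h^\circ\to0$ and to $-\infty$ if $h/h^\circ\to\infty$. This proves the claims about constant bandwidths.

For the normal, Gumbel and Clayton copulas, the formulas show that $C_{11}$ and $C_{22}$ have a common strict sign. The function $N_1=N_2$ is continuous, positive and bounded away from zero near both endpoints. Thus $\Lambda<\infty$.

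Finally, take the Clayton copula with $\theta>1$. We have $1-C_1\le A\min\{1,(u/v)^\theta\}$, and $g_1\ge c$ on $u\le v\le2u\le1/2$. Hence $\bar g_1(t)\asymp t$ as $t\to0$. Dropping the nonnegative second term in (8) gives $w_j^*(t)\le At^{2/3}$. By (18),
$$C_{11}C_{22}\le A(uv)^{-1}\{\min(u,v)/\max(u,v)\}^{2\theta+1},$$
so $\int w_2^{*2}(v)C_{11}C_{22}\,dv\le At^{1/3}$ at $u=t$. Also $w_1^{*2}(t)N_1^2(t)\le At^{1/3}$. Equation (8) now gives $ct\le At^{1/3}w_1^*(t)$ for small $t$, which is the required lower bound. The same argument applies to $w_2^*$. ∎
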